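\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Unit open shop scheduling games:\\ a proof of balancedness by double counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits the cooperative games that arise from open shop scheduling problems with unit processing times and unit weights. Atay, Calleja and Soteras proved that the average machine-based allocation lies in the core when a coalition may neither change the predecessors of the other players nor delay the completion of their jobs. We give a short proof of their theorem by double counting. It has no case distinctions and uses no earlier result: the optimality of the schedules that define the allocation comes out of the same count. Finally, we observe that the allocation stays in the core when coalitions may jump over other players, provided that none of these is moved to a later block of positions on any machine. The size of a block is the number of machines.
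\end{abstract}

\section{Introduction}

In an \textit{open shop} \citep{gs76}, each of $n$ jobs must visit each of $m$ machines, in any order. A machine serves one job at a time, and a job is on one machine at a time. Suppose that the jobs have different owners, who pay for the time they spend in the shop, and that some schedule is already in place. The owners may then gain from rescheduling, and one looks for a division of the gain that no coalition can improve upon, that is, for an element of the core.

This line of research begins with the one-machine sequencing games of \citet{cetal89} and is surveyed by \citet{cetal02}. Parallel machines are treated by \citet{hetal99}, and coalitions that may jump over other players by \citet{cetal93} and \citet{s06}. For open shops, minimizing the sum of completion times is NP-hard \citep{ac82}, but with unit processing times it is solved by a cyclic construction of \citet{aa84}. For unit processing times and unit weights, \citet{acs19} take one cyclic schedule for each machine and average the resulting savings. Their main result, Theorem 10, says that this allocation is in the core.\footnote{Statement numbers and comparisons refer to the arXiv version of \citet{acs19}. We have not seen the full text of the journal version, and we know of no other proof of the theorem.}

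Their proof rests on a player-by-player estimate, their Lemma 9. To obtain it, they locate the last operation of a job, distinguish whether its completion time is a multiple of $m$, split the machines into two classes, bound the sizes of the classes, and carry out a computation with floors and ceilings. They then decompose each coalition into connected components on each machine, and they rely on the optimality theorem of \citet{aa84} for efficiency.

We replace these steps by one count. At each of the times $0,m,2m,\ldots$, mark every operation that is yet to start. An operation in position $p$ on its machine collects at least $\lceil p/m\rceil$ marks, and the number of marks that a job collects is at most its completion time. This gives all the core inequalities, including the one for the grand coalition, so no optimality theorem is needed.

The allocation, and the plan of bounding each player's completion time by a sum of rounded terms, are due to \citet{acs19}. Our contribution is the counting argument. Accumulating the remaining work of a job to bound its completion time is itself a familiar device, which underlies the mean busy times of \citet{getal02}. Here the remaining work is read only once every $m$ time units.

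Section \ref{sec:problems} fixes the notation and describes the cyclic schedules, and Section \ref{sec:games} defines the games. Section \ref{sec:core} contains the proof. In Section \ref{sec:relax} we apply it to wider sets of admissible rearrangements, which covers Theorem 12 of \citet{acs19} as well.

\section{Unit open shop scheduling problems}
\label{sec:problems}

Let $N=\{1,\ldots,n\}$ be the set of jobs, or players, and $M=\{1,\ldots,m\}$ the set of machines. Job $i$ has one operation $(i,j)$ on each machine $j$, which takes one unit of time and cannot be interrupted. A \emph{schedule} $s$ gives each operation a real starting time $t_i^j(s)\geq 0$. It is \emph{feasible} if any two operations that share a job or a machine start at least one unit apart. We write $\mathcal{S}$ for the set of feasible schedules. The completion time of job $i$ and the cost of a coalition $T\subseteq N$ are
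\[
C_i(s)=\max_{j\in M}t_i^j(s)+1
\qquad\text{and}\qquad
c_T(s)=\sum_{i\in T}C_i(s).
\]
Any common processing time and any common weight reduce to this case by scaling. The \emph{scheme} of $s\in\mathcal{S}$ is the family $\sigma=(\sigma^j)_{j\in M}$ of bijections $\sigma^j:N\to\{1,\ldots,n\}$, where $\sigma^j(i)$ is the position of job $i$ on machine $j$. We group the positions into consecutive \emph{blocks} of size $m$, so that position $p$ is in block $\lceil p/m\rceil$.

Fix a machine $j$ and a bijection $\pi:N\to\{1,\ldots,n\}$. The \emph{cyclic schedule} for $j$ and $\pi$ is
\[
t_i^h(s)=m\left(\left\lceil\frac{\pi(i)}{m}\right\rceil-1\right)+\big((\pi(i)-1+h-j)\bmod m\big),
\qquad i\in N,\ h\in M.
\]
Up to the names of jobs and machines, this is the schedule of \citet{aa84}. If $\pi(i)$ is in block $b$, the operations of job $i$ fill the $m$ unit intervals of $[(b-1)m,bm)$. Two jobs in the same block have different values of $\pi$ modulo $m$, so they never meet on a machine. Hence $s$ is feasible and $C_i(s)=m\lceil\pi(i)/m\rceil$. Also $t_i^j(s)=\pi(i)-1$, so machine $j$ follows the order $\pi$ with no idle time.

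\begin{example}
For $n=5$, $m=3$, $j=1$ and $\pi(i)=i$, the cyclic schedule is
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c|}
\cline{2-7}
$m_1$ & 1 & 2 & 3 & 4 & 5 &   \\ \cline{2-7}
$m_2$ & 3 & 1 & 2 &   & 4 & 5 \\ \cline{2-7}
$m_3$ & 2 & 3 & 1 & 5 &   & 4 \\ \cline{2-7}
\end{tabular}.
\end{center}
Jobs 1, 2 and 3 leave at time 3, and jobs 4 and 5 at time 6.
\end{example}

\section{Unit open shop scheduling games}
\label{sec:games}

We recall the games of \citet{acs19}. A \emph{unit open shop problem with initial schedule} is a triple $(N,M,s_0)$ with $s_0\in\mathcal{S}$. Let $\sigma_0$ be the scheme of $s_0$. For a coalition $T$ and a schedule $s\in\mathcal{S}$ with scheme $\sigma$, consider the following conditions, each required for all $i\in N\setminus T$ and all $j\in M$:
\begin{align}
\{i'\in N:\sigma^j(i')<\sigma^j(i)\}&=\{i'\in N:\sigma_0^j(i')<\sigma_0^j(i)\},\label{a1}\\
t_i^j(s)&=t_i^j(s_0),\label{a2}\\
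t_i^j(s)&\leq t_i^j(s_0),\label{a3}\\
C_i(s)&\leq C_i(s_0).\label{a4}
\end{align}
For $k\in\{1,2,3,4\}$, the set $\mathcal{AS}^k(T)$ of \emph{admissible} schedules consists of the feasible schedules that satisfy both \eqref{a1} and $(k)$. It contains $s_0$, and $\mathcal{AS}^k(N)=\mathcal{S}$. The worth of $T$ in the game $(N,v^k)$ is its best admissible saving,
\begin{equation}
\label{game}
v^k(T)=\sup_{s\in\mathcal{AS}^k(T)}\big(c_T(s_0)-c_T(s)\big).
\end{equation}

\section{Non-emptiness of the core}
\label{sec:core}

For $x\in\mathbb{R}^N$, put $x(T)=\sum_{i\in T}x_i$. The \emph{core} $C(v)$ of a game $(N,v)$ is the set of vectors $x$ with $x(N)=v(N)$ and $x(T)\geq v(T)$ for all $T\subseteq N$. Games with $C(v)\neq\emptyset$ are called \emph{balanced}.

For each machine $j$, let $\hat{s}_N^j$ be the cyclic schedule for $j$ and $\sigma_0^j$. The \emph{average machine-based allocation} $\bar{\mu}=\bar{\mu}(N,M,s_0)$ gives each player her mean saving over these $m$ schedules:
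\begin{equation}
\label{mu}
\bar{\mu}_i=\frac{1}{m}\sum_{j\in M}\big(C_i(s_0)-C_i(\hat{s}_N^j)\big)
=C_i(s_0)-\sum_{j\in M}\left\lceil\frac{\sigma_0^j(i)}{m}\right\rceil .
\end{equation}
This is the allocation of \citet{acs19}, whose schedules have the same completion times $m\lceil\sigma_0^j(i)/m\rceil$ (see the proof of their Theorem 10).

We begin with the count.

\begin{lemma}
\label{lem}
Let $s$ be a feasible schedule of a unit open shop, with scheme $\sigma$. Then, for every $i\in N$,
\[
\sum_{j\in M}\left\lceil\frac{\sigma^j(i)}{m}\right\rceil\leq C_i(s).
\]
\end{lemma}

\begin{proof}
At each time $\tau\in\{0,m,2m,\ldots\}$, mark the operations of job $i$ that start at $\tau$ or later, and let $r_\tau$ be their number.

An operation in position $p$ cannot start before time $p-1$, so it is marked at each of the $\lceil p/m\rceil$ multiples of $m$ in $\{0,\ldots,p-1\}$. Hence $\sum_\tau r_\tau\geq\sum_{j}\lceil\sigma^j(i)/m\rceil$.

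The operations marked at $\tau$ are processed one at a time, so the (possibly empty) interval $[\tau,\tau+r_\tau)$ lies in $[0,C_i(s))$. These intervals are disjoint because $r_\tau\leq m$. Hence $\sum_\tau r_\tau\leq C_i(s)$.
\end{proof}

The main theorem of \citet{acs19} is the case $k=4$ of the next statement.

\begin{theorem}
\label{main}
Let $(N,M,s_0)$ be a unit open shop problem with initial schedule. Then $\bar{\mu}\in C(v^k)$ for every $k\in\{1,2,3,4\}$.
\end{theorem}

\begin{proof}
Let $T\subseteq N$, and let $s\in\mathcal{AS}^k(T)$ have scheme $\sigma$. By \eqref{a1}, the players outside $T$ keep their positions, so on each machine $T$ holds the same set of positions under $\sigma$ as under $\sigma_0$. By \eqref{mu} and Lemma \ref{lem},
\begin{equation}
\label{chain}
\bar{\mu}(T)=c_T(s_0)-\sum_{i\in T}\sum_{j\in M}\left\lceil\frac{\sigma^j(i)}{m}\right\rceil\geq c_T(s_0)-c_T(s).
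\end{equation}
Thus $\bar{\mu}(T)\geq v^k(T)$ for every $T$, including $T=N$. Finally, $\bar{\mu}(N)\leq v^k(N)$, because $\bar{\mu}(N)$ is the average of the savings $c_N(s_0)-c_N(\hat{s}_N^j)$ of $m$ feasible schedules.
\end{proof}

Each of these $m$ savings is at most $v^k(N)$ and their average equals $v^k(N)$. So every $\hat{s}_N^j$ is optimal, and we recover the result of \citet{aa84} on cyclic schedules.

For comparison, Lemma 9 of \citet{acs19} amounts to the inequality of Lemma \ref{lem} with the completion times of the operations in place of their positions, for a member of a coalition and a schedule that is optimal for that coalition. That form depends on integrality: it fails for $m=2$ and operations ending at times $3/2$ and $5/2$. The count applies to every feasible schedule, so no reduction to integer or semi-active schedules is needed. We also note that, for a job processed without interruption from an integer time $a$, counting the marks in both ways gives the classical identity of Hermite, $\sum_{h=0}^{m-1}\lfloor (a+h)/m\rfloor=a$.

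\section{Relaxed unit open shop scheduling games}
\label{sec:relax}

\citet{acs19} also let a coalition jump over other players. They replace \eqref{a1} by
\begin{equation}
\label{a1p}
\sigma^j(i)=\sigma_0^j(i)\qquad\text{for all } i\in N\setminus T,\ j\in M, \tag{$1'$}
\end{equation}
and combine it with \eqref{a2}, \eqref{a3} or \eqref{a4} to define games $v^{2'}$, $v^{3'}$ and $v^{4'}$. Their Theorem 12 states that $\bar{\mu}\in C(v^{4'})$. The proof of Theorem \ref{main} used \eqref{a1} only through \eqref{a1p}, so it proves this result word for word.

In fact, the other players may change position, as long as they are not moved to a later block:
\begin{equation}
\label{a1pp}
\left\lceil\frac{\sigma^j(i)}{m}\right\rceil\leq\left\lceil\frac{\sigma_0^j(i)}{m}\right\rceil
\qquad\text{for all } i\in N\setminus T,\ j\in M. \tag{$1''$}
\end{equation}

\begin{theorem}
\label{relaxed}
Let $(N,M,s_0)$ be a unit open shop problem with initial schedule. For each $T\subsetneq N$, let $\mathcal{AS}(T)$ be a non-empty set of feasible schedules that satisfy \eqref{a1pp}, and let $\mathcal{AS}(N)=\mathcal{S}$. If $v$ is defined from these sets as in \eqref{game}, then $\bar{\mu}\in C(v)$.
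\end{theorem}

\begin{proof}
Let $s\in\mathcal{AS}(T)$ have scheme $\sigma$. On each machine $j$, the sum $\sum_{i\in N}\lceil\sigma^j(i)/m\rceil$ is the same for all schemes. So \eqref{a1pp} gives
\[
\sum_{i\in T}\left\lceil\frac{\sigma^j(i)}{m}\right\rceil\geq\sum_{i\in T}\left\lceil\frac{\sigma_0^j(i)}{m}\right\rceil .
\]
Hence \eqref{chain} holds with $\geq$ in place of the equality, and the rest of the proof of Theorem \ref{main} is unchanged.
\end{proof}

Condition \eqref{a1pp} cannot simply be dropped. \citet[Section 5]{acs19} give an example with three players and two machines in which only \eqref{a2} is imposed and the core is empty. There, player 2 moves player 3 from the second to the third position of a machine, that is, from the first block to the second.

\end{document}
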